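# Well-posedness of nonconvex maximization problems on Stiefel manifolds and symmetric orthogonal tensor approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Uschmajew, a weakly sequentially continuous and separately convex functional attains its maximum on a finite product of Stiefel manifolds of finite index in separable Hilbert spaces. It is shown that convexity can be replaced by a maximum principle along a thin cone of rank-one directions. Among the cones whose unit vectors form a compact set, those which guarantee existence are characterized exactly. If the functional is only weakly sequentially continuous, a maximizer exists after adding any linear term outside an explicit set of infinite codimension. As an application, best symmetric completely orthogonal approximations of prescribed finite rank always exist in complex spaces. In a real space of infinite dimension they exist for all symmetric tensors of order three if and only if the prescribed rank is at most two. In every higher order, existence can fail for all sufficiently large ranks.

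**Mathematics Subject Classification** 15A69 · 41A50 · 49J27 · 49K40

## 1 Introduction

Best approximation by tensors with orthonormal directions leads to maximization problems on Stiefel manifolds. In finite dimension these are solvable by compactness [2,9]. In infinite dimension a Stiefel manifold is not even weakly closed, and a maximizing sequence may lose its orthonormality in the limit.

Uschmajew [13, Theorem 2.12] proved that a maximizer nevertheless exists if the functional is weakly sequentially continuous and convex in each Stiefel variable. He deduced the existence of best Tucker and best orthogonal approximations. Falcó and Hackbusch [6] later extended the Tucker result to a class of Banach tensor spaces by showing that this format is weakly closed. We know of no later extension of the abstract theorem itself. Its convexity assumption is a real restriction: it is generally lost when one orthonormal system serves several modes, as it does for symmetric and antisymmetric tensors.

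The aim of this paper is to determine how much convexity is needed. We keep weak sequential (semi)continuity and the finite index. Our main result, Theorem 2.5, shows that a maximum principle along a cone of directions suffices if the cone satisfies a simple linear-algebraic condition. For cones whose unit vectors form a compact set, the condition is also necessary. For a manifold of index $r$ it is enough, for instance, to control rank-one directions with values in one fixed $r$-dimensional subspace, while $r-1$ dimensions are not enough. In complex spaces subharmonicity can take the place of convexity.

We then drop convexity altogether. The variational principles of Ekeland and Lebourg [5] and Stegall [12] give solvability for a residual set of linear perturbations, without weak continuity. For weakly sequentially continuous functionals, Theorem 2.8 gives an explicit condition on the perturbation that fails only on a set of infinite codimension. Uniqueness, which is left open in [13, Remark 2.11], then follows for generic perturbations from a theorem of Zajíček [14].

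The second part of the article treats formats in which an orthonormal system is used repeatedly. These are not covered by the nonsymmetric theory, since a best orthogonal approximation of a symmetric tensor cannot always be chosen symmetric [9]. We prove existence for all such formats with a closed set of finite-dimensional cores in complex spaces, and for antisymmetric cores in real spaces. For real symmetric tensors existence can fail. We find the exact rank at which this begins for order three. For higher orders we prove failure for large ranks, but do not determine the threshold.

Some of the tools are familiar. The relaxation of the constraint is taken from [8,13]. Moving inside a face of a convex set until a rank changes is the idea of rank reduction in semidefinite programming [10]. It also underlies the descriptions of the matrix unit ball by rank-one convexity [4] and by its Shilov boundary [7]. For convex quadratic functions on finite-dimensional Stiefel manifolds see [3, Proposition A.1].

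## 2 Nonconvex maximization on Stiefel manifolds

### 2.1 Stiefel manifolds and their weak closure

All Hilbert spaces are separable and defined over $\mathbb F=\mathbb R$ or $\mathbb C$. Inner products are linear in the first argument. We identify $\phi=(\phi_1,\dots,\phi_r)\in\mathscr H^r$ with the operator $v\mapsto\sum_k v_k\phi_k$ from $\mathbb F^r$ to $\mathscr H$. The norm $\|\phi\|$ of $\mathscr H^r$ is then the Hilbert–Schmidt norm, and $\|\phi\|_1$ denotes the nuclear norm. For $w\in\mathscr H$ and $v\in\mathbb F^r$, the operator $u\mapsto\langle u,v\rangle w$ is written $wv^*$. The Stiefel manifold of index $r$ and its relaxation are

$$\mathscr S_r(\mathscr H)=\{\phi\mid \phi^*\phi=I\},\qquad \mathscr R_r(\mathscr H)=\{\phi\mid \phi^*\phi\preceq I\}.$$

Fix spaces $\mathscr H_1,\dots,\mathscr H_N$ and positive integers $r_n\le\dim\mathscr H_n$. Let $J$ be the set of those $n$ for which $\dim\mathscr H_n=\infty$. We set

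$$X=\prod_{n=1}^N\mathscr H_n^{r_n},\qquad \mathscr S=\prod_{n=1}^N\mathscr S_{r_n}(\mathscr H_n),$$

and define $\mathscr R$ by replacing $\mathscr S_{r_n}(\mathscr H_n)$ with $\mathscr R_{r_n}(\mathscr H_n)$ for all $n\in J$. Elements of $X$ are written $\Phi=(\phi^1,\dots,\phi^N)$, and $\iota_n\colon\mathscr H_n^{r_n}\to X$ is the inclusion of the $n$th factor. Given $F\colon X\to\mathbb R$, we study the problem

$$F(\Phi)=\max,\qquad \Phi\in\mathscr S. \tag{2.1}$$

**Lemma 2.1** *The set $\mathscr R$ is weakly sequentially compact, and each of its points is the weak limit of a sequence in $\mathscr S$. A sequence in $\mathscr S$ that converges weakly to a point of $\mathscr S$ converges in norm.*

*Proof* Each factor of $\mathscr R$ is either compact, or bounded, closed and convex. Let $\phi\in\mathscr R_r(\mathscr H)$ with $\dim\mathscr H=\infty$. Choose isometries $V_j\colon\mathbb F^r\to(\operatorname{ran}\phi)^\perp$ with mutually orthogonal ranges. Then the operators $\phi+V_j(I-\phi^*\phi)^{1/2}$ lie in $\mathscr S_r(\mathscr H)$ and converge weakly to $\phi$. The last assertion holds because the norm is constant on $\mathscr S$. □

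In particular, a weakly sequentially upper semicontinuous functional attains its maximum on $\mathscr R$.

### 2.2 Convexity in few directions

**Definition 2.2** The functional $F$ *satisfies the maximum principle in the direction* $h\in X$ if the following holds. For every $\Phi\in X$ and every compact convex set $\Omega\subset\mathbb F$ with $0$ in its interior, there is a $z\in\partial\Omega$ such that $F(\Phi+zh)\ge F(\Phi)$.

This is the case if all functions $z\mapsto F(\Phi+zh)$ are convex or merely quasiconvex. For $\mathbb F=\mathbb C$ it is also the case if they are subharmonic. By a *cone* we mean a set $\Lambda\subseteq X$ with $\mathbb F\Lambda\subseteq\Lambda$.

**Definition 2.3** A cone $\Lambda$ is *admissible* if for every $n\in J$, every nonzero $v\in\mathbb F^{r_n}$ and every subspace $Y\subset\mathscr H_n$ of dimension $r_n-1$, there is a nonzero $w\perp Y$ with $\iota_n(wv^*)\in\Lambda$.

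For $\phi\in\mathscr R_r(\mathscr H)$ let

$$E(\phi)=\ker(I-\phi^*\phi)=\{u\in\mathbb F^r\mid\|\phi u\|=\|u\|\}.$$

Thus $\phi\in\mathscr S_r(\mathscr H)$ if and only if $E(\phi)=\mathbb F^r$.

**Lemma 2.4** *Let $\phi\in\mathscr R_r(\mathscr H)$, $0\ne v\perp E(\phi)$ and $0\ne w\perp\phi E(\phi)$. Put $\phi_z=\phi+zwv^*$. Then $\Omega=\{z\in\mathbb F\mid\phi_z\in\mathscr R_r(\mathscr H)\}$ is compact and convex, and $0$ is an interior point. For $z\in\partial\Omega$ we have $\dim E(\phi_z)>\dim E(\phi)$.*

*Proof* Write $E=E(\phi)$. For $u\perp E$ and $e\in E$ we have $\langle\phi u,\phi e\rangle=\langle u,e\rangle=0$. Hence $\phi_z$ agrees with $\phi$ on $E$ and maps $E^\perp$ into $(\phi E)^\perp$. It follows that $\Omega=\{z\mid\nu(z)\le1\}$, where $\nu(z)$ is the operator norm of $\phi_z$ on $E^\perp$.

The function $\nu$ is continuous and convex, tends to infinity with $|z|$, and satisfies $\nu(0)<1$. On $\partial\Omega$ it equals $1$. So for $z\in\partial\Omega$ the space $E(\phi_z)$ contains $E$ and a nonzero vector of $E^\perp$. □

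We can now state the main result.

**Theorem 2.5** *Let $\Lambda\subseteq X$ be a cone.*

*(i) If $\Lambda$ is admissible, then (2.1) has a solution for every weakly sequentially upper semicontinuous $F$ that satisfies the maximum principle in all directions from $\Lambda$.*

*(ii) If $\Lambda$ is not admissible and its unit vectors form a compact set, then there is a weakly sequentially continuous quadratic functional $F$, convex on every line $\Phi+\mathbb Fh$ with $h\in\Lambda$, for which (2.1) has no solution.*

**Corollary 2.6** *For $n\in J$ let $V_n\subset\mathscr H_n$ be a finite-dimensional subspace. The following are equivalent.*

*(a) Problem (2.1) has a solution for every weakly sequentially upper semicontinuous $F$ that satisfies the maximum principle in all directions $\iota_n(wv^*)$ with $n\in J$, $w\in V_n$, $v\in\mathbb F^{r_n}$.*

*(b) $\dim V_n\ge r_n$ for all $n\in J$.*

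Indeed, these directions form a closed cone in a finite-dimensional space. It is admissible exactly when each $V_n$ meets the orthogonal complement of every $(r_n-1)$-dimensional subspace nontrivially, that is, when (b) holds.

*Proof of Theorem 2.5* (i) Among the maximizers of $F$ on $\mathscr R$, choose $\Phi$ such that $\sum_n\dim E(\phi^n)$ is largest. Suppose that some $\phi^n$ is not orthonormal. Then $n\in J$. Choose $0\ne v\perp E(\phi^n)$ and a subspace $Y\supseteq\phi^nE(\phi^n)$ of dimension $r_n-1$, and take $w$ from Definition 2.3.

Apply the maximum principle in the direction $\iota_n(wv^*)$ to the set $\Omega$ of Lemma 2.4. It yields another maximizer on $\mathscr R$ with a larger sum of dimensions, which is a contradiction. Hence $\Phi\in\mathscr S$.

(ii) Let $n,v,Y$ violate Definition 2.3. We may assume $n=1$ and $\|v\|=1$. Choose $\Psi\in\mathscr R\setminus\mathscr S$ such that $\psi^1v=0$, the operator $\psi^1$ maps $v^\perp$ isometrically onto $Y$, and all other $\psi^m$ are orthonormal. Let $P$ be the orthogonal projection of $X$ onto

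$$L=\{\iota_1(wv^*)\mid w\perp Y\},$$

and let $P'=I-P$. By assumption $\Lambda\cap L=\{0\}$.

Fix an injective compact operator $K$ on $X$ of norm at most $1$. The function $\|KP'h\|$ is positive on the compact set of unit vectors of $\Lambda$. So there is a $C\ge0$ with $\|KPh\|^2\le C\|KP'h\|^2$ for all $h\in\Lambda$. Define

$$F(\Psi+h)=C\|KP'h\|^2-\|KPh\|^2+4(C+1)\operatorname{Re}\langle h,\Psi\rangle,\qquad h\in X.$$

This functional is weakly sequentially continuous. Its quadratic part is nonnegative on $\Lambda$, so it is convex on the required lines.

Now let $\Phi=\Psi+h\in\mathscr S$, and put $\Pi=I-vv^*$. Since $\psi^1\Pi=\psi^1$, $\|\phi^1\Pi\|=\|\psi^1\|$ and $\|\phi^m\|=\|\psi^m\|$ for $m\neq1$, we have

$$\theta:=\|h^1\Pi\|^2+\sum_{m\ne1}\|h^m\|^2=-2\operatorname{Re}\langle h,\Psi\rangle .$$

For $u\perp v$ we have $\phi^1v\perp\phi^1u$, and therefore $|\langle\phi^1v,\psi^1u\rangle|\le\|h^1u\|$. Sum the squares over an orthonormal basis of $v^\perp$. This shows that the projection of $h^1v=\phi^1v$ onto $Y$ has squared norm at most $\theta$. Consequently $\|P'h\|^2\le2\theta=-4\operatorname{Re}\langle h,\Psi\rangle$, and

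$$F(\Phi)\le-\|KPh\|^2-\|P'h\|^2<0,$$

because $h\ne0$. On the other hand $\sup_{\mathscr S}F\ge F(\Psi)=0$ by Lemma 2.1. The supremum is not attained. □

*Remark 2.7* Theorem 2.12 of [13] is the special case of (i) in which $F$ is convex in all directions of every factor. The new statement is much wider even for $N=1$. It covers $F(\phi)=F_1(\phi)+F_2(Q\phi)$, where both terms are weakly sequentially upper semicontinuous, $F_1$ is convex, $F_2$ is otherwise arbitrary, and $Q$ is an orthogonal projection with $r$-dimensional kernel.

### 2.3 Functionals without any convexity

In this subsection $F$ is only assumed to be weakly sequentially continuous. For $\Psi\in X$ consider

$$F(\Phi)+\operatorname{Re}\langle\Phi,\Psi\rangle=\max,\qquad\Phi\in\mathscr S. \tag{2.2}$$

For each $n\in J$ fix increasing finite-dimensional subspaces $U^n_1\subset U^n_2\subset\dots$ with dense union in $\mathscr H_n$. Let $Q^n_m$ be the orthogonal projection onto $(U^n_m)^\perp$. The numbers

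$$\omega^n_m=\sup\{|F(\Phi)-F(\Phi')|\;\mid\;\Phi,\Phi'\in\mathscr R,\ \Phi-\Phi'=\iota_n(h),\ Q^n_mh=h\}$$

measure how strongly $F$ depends on the tail of $\phi^n$. They tend to zero as $m\to\infty$. Otherwise weak compactness would give two sequences in $\mathscr R$ with a common weak limit and different limits of $F$. Define

$$Z_n=\{y\in\mathscr H_n\mid\text{there is a }C\text{ with }\|Q^n_my\|^2\le C\omega^n_m\text{ for all }m\}.$$

This is a linear subspace. It is $\sigma$-compact, because the conditions $\|y\|\le C$ and $\|Q^n_my\|^2\le C\omega_m^n$ for all $m$ describe a closed and totally bounded set. Let $\mathscr E$ be the set of all $\Psi\in X$ such that, for some $n\in J$, the vectors $\psi^n_1,\dots,\psi^n_{r_n}$ are linearly dependent modulo $Z_n$.

**Theorem 2.8** *Let $F$ be weakly sequentially continuous and $\Psi\notin\mathscr E$. Then (2.2) has a solution, and every maximizing sequence has a subsequence that converges in norm to a solution.*

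*Proof* By Lemma 2.1 it is enough to show that every maximizer $\Phi$ of the functional in (2.2) over $\mathscr R$ belongs to $\mathscr S$. Fix $n\in J$ and omit this index. For given $m$ put $Q=Q_m$ and

$$D=I-\phi^*\phi,\qquad\tau=Q\phi,\qquad\chi=Q\psi,\qquad B=\tau^*\tau+D=I-\phi^*(I-Q)\phi .$$

Then $0\preceq B\preceq I$. Let $\chi B^{1/2}=V|\chi B^{1/2}|$ be the polar decomposition, and set $\tau'=VB^{1/2}$. We have $Q\tau'=\tau'$ and $\tau'^*\tau'\preceq B$. Thus $(I-Q)\phi+\tau'$ belongs to $\mathscr R_r(\mathscr H)$. Comparing it with $\phi$ gives

$$\operatorname{Re}\langle\tau',\chi\rangle-\operatorname{Re}\langle\tau,\chi\rangle\le\omega_m .$$

Put $A=\chi\tau^*\tau\chi^*$ and $A'=\chi B\chi^*$. Then

$$\langle\tau',\chi\rangle=\|\chi B^{1/2}\|_1=\operatorname{tr}A'^{1/2},\qquad \operatorname{Re}\langle\tau,\chi\rangle\le\|\tau\chi^*\|_1=\operatorname{tr}A^{1/2}.$$

Since $0\preceq A\preceq A'\preceq\|\chi\|^2I$, the ordered eigenvalues of these finite-rank operators satisfy $\lambda_i\le\lambda_i'\le\|\chi\|^2$. Hence $\lambda'_i-\lambda_i\le2\|\chi\|(\sqrt{\lambda'_i}-\sqrt{\lambda_i})$. Summation yields

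$$\operatorname{tr}(\chi D\chi^*)\le2\|\chi\|\,\omega_m\le2\|\psi\|\,\omega_m .$$

If $Dv=\delta v$ with $\delta>0$ and $\|v\|=1$, we obtain $\delta\|Q_m\psi v\|^2\le2\|\psi\|\omega_m$ for all $m$. This means $\psi v\in Z$, contrary to $\Psi\notin\mathscr E$. Therefore $D=0$. □

The set $\mathscr E$ has infinite codimension in the following sense: a continuous family with finitely many parameters can be moved off it entirely by an arbitrarily small translation.

**Proposition 2.9** *For every $\sigma$-compact set $\mathscr A\subset X$, the set of all $\Psi$ with $(\Psi+\mathscr A)\cap\mathscr E=\emptyset$ is residual in $X$.*

*Proof* Enlarge $Z_n$ to the span of $Z_n$ and the entries of the $n$th components of all elements of $\mathscr A$. This subspace is again $\sigma$-compact. It therefore suffices to prove the following: if $Z$ is a $\sigma$-compact subspace of an infinite-dimensional space $\mathscr H$, then the $\psi\in\mathscr H^r$ that are dependent modulo $Z$ form a meagre set.

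This set is a countable union of closed sets of the form $\{\psi\mid\psi v\in M\text{ for some unit vector }v\}$ with $M\subset Z$ compact. By Baire's theorem $Z$ has infinite codimension. So there are an $\eta\in\mathscr H^r$ and a linear map $\ell\colon\mathscr H\to\mathbb F^r$ vanishing on $Z$ with $\ell\eta=I$. If $\psi+t\eta$ is dependent modulo $Z$, then $\det(\ell\psi+tI)=0$. This happens for at most $r$ values of $t$, so the closed sets have empty interior. □

*Remark 2.10* If $J\ne\emptyset$, then for every compact $\mathscr A\subset X$ there is an $F$ such that (2.2) is unsolvable for all $\Psi\in\mathscr A$. Fix $n\in J$ and choose $m_1<m_2<\dots$ with $\|Q^n_{m_j}\psi^n\|\le4^{-j}$ on $\mathscr A$. Let $K$ equal $c$ on $U^n_{m_1}$ and $c2^{-j}$ on $U^n_{m_{j+1}}\ominus U^n_{m_j}$. For large $c$, every such $\psi^n$ equals $K\zeta$ with $\|\zeta\|<1$. Take $F(\Phi)=-\frac12\langle K\phi^n,\phi^n\rangle$. The part of (2.2) that depends on $\phi^n$ is then $-\frac12\langle K(\phi^n-\zeta),\phi^n-\zeta\rangle$ up to a constant. By Lemma 2.1 its supremum is $0$, and this is not attained on the Stiefel manifold.

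### 2.4 Uniqueness and stability

Call a subset of a Hilbert space *negligible* if it can be covered by countably many graphs of Lipschitz functions over closed real hyperplanes. Zajíček [14] proved that a continuous convex function on a separable real Banach space is Gâteaux differentiable outside a countable union of such graphs. The next lemma is a standard consequence; compare [5].

**Lemma 2.11** *Let $\mathscr M$ be a subset of a separable Hilbert space and $G\colon\mathscr M\to\mathbb R$. Assume that $V(\Psi)=\sup_{\Phi\in\mathscr M}\big(G(\Phi)+\operatorname{Re}\langle\Phi,\Psi\rangle\big)$ is finite and continuous. Then, for every $\Psi$ outside a negligible set, all bounded maximizing sequences converge weakly to the same point.*

*Proof* The function $V$ is convex. Any weak cluster point $\Phi$ of a bounded maximizing sequence satisfies $V(\Psi+\eta)\ge V(\Psi)+\operatorname{Re}\langle\Phi,\eta\rangle$ for all $\eta$. Where $V$ is Gâteaux differentiable, this forces $\Phi=\nabla V(\Psi)$. □

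**Corollary 2.12** *Let $F$ be weakly sequentially upper semicontinuous. There is a negligible set $\mathscr N\subset X$ such that (2.2) has a unique solution, to which every maximizing sequence converges in norm, in each of the following cases.*

*(i) $\Psi\notin\mathscr N$, and $F$ is convex (or, for $\mathbb F=\mathbb C$, subharmonic) on all lines with directions in an admissible cone.*

*(ii) $\Psi\notin\mathscr N\cup\mathscr E$, and $F$ is weakly sequentially continuous.*

*Proof* A solution exists by Theorem 2.5 or Theorem 2.8, respectively. The value function of (2.2) is finite and Lipschitz, so Lemma 2.11 applies. The constant sequence at a solution is maximizing. Hence every maximizing sequence converges weakly to that solution, and by Lemma 2.1 in norm. □

## 3 Application to symmetric and antisymmetric tensor approximation

### 3.1 Formats with repeated directions

Fix multiplicities $d_1,\dots,d_N\ge1$. Consider the Hilbert tensor space and the finite-dimensional core space

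$$\mathscr T=\bigotimes_{n=1}^N\mathscr H_n^{\otimes d_n},\qquad\mathscr K=\bigotimes_{n=1}^N(\mathbb F^{r_n})^{\otimes d_n}.$$

The operator $T(\Phi)=\bigotimes_n(\phi^n)^{\otimes d_n}$ maps $\mathscr K$ into $\mathscr T$. It is an isometry for $\Phi\in\mathscr S$. A nonempty closed set $\mathscr C\subseteq\mathscr K$ of cores defines the format

$$\mathscr M=\{T(\Phi)c\mid\Phi\in\mathscr S,\ c\in\mathscr C\}.$$

The formats in [13] have all $d_n=1$. For $N=1$, diagonal cores give symmetric completely orthogonal tensors. Antisymmetric cores with a prescribed support give sums of Slater determinants built from common orthonormal orbitals.

**Theorem 3.1 (Approximation with repeated directions)** *A tensor $f\in\mathscr T$ has a best approximation in $\mathscr M$ if for each $n\in J$ at least one of the following holds.*

*(i) $\mathbb F=\mathbb C$.*

*(ii) Every $c\in\mathscr C$ is antisymmetric in its $n$th group of $d_n$ indices. (This is no condition if $d_n=1$.)*

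*(iii) There is an $r_n$-dimensional subspace $V_n\subset\mathscr H_n$ such that $f$ lies in the tensor space obtained by replacing $\mathscr H_n$ with $V_n^\perp$.*

*Proof* Define

$$F(\Phi)=\max_{c\in\mathscr C}\big(2\operatorname{Re}\langle T(\Phi)c,f\rangle-\|c\|^2\big)=\|T(\Phi)^*f\|^2-\operatorname{dist}(T(\Phi)^*f,\mathscr C)^2 .$$

For $\Phi\in\mathscr S$ we have $\min_{c\in\mathscr C}\|f-T(\Phi)c\|^2=\|f\|^2-F(\Phi)$, so we must solve (2.1).

Tensor products of weakly convergent sequences converge weakly [13, Lemma 3.5]. Hence $T(\Phi)^*f\in\mathscr K$, and with it $F$, is weakly sequentially continuous.

Let $h=\iota_n(wv^*)$, where $w\in V_n$ in case (iii). Given $\Phi$, let $c$ attain the maximum defining $F(\Phi)$. The function

$$u(z)=2\operatorname{Re}\langle T(\Phi+zh)c,f\rangle-\|c\|^2$$

satisfies $u(z)\le F(\Phi+zh)$, with equality at $z=0$. In case (i) it is harmonic. In case (ii) it is affine, since contracting two antisymmetric indices of $c$ with the same vector gives zero. In case (iii) it is constant. So $F$ satisfies the maximum principle in the direction $h$, and Corollary 2.6 applies. □

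*Remark 3.2* Suppose that $\mathbb F=\mathbb C$, or that (ii) holds for all $n\in J$. Let $\mathscr T_0\supseteq\mathscr M$ be a closed subspace of $\mathscr T$. For $f$ outside a negligible subset of $\mathscr T_0$, the best approximation $g$ is unique, and every minimizing sequence $(g_j)$ converges to it in norm. Indeed, Lemma 2.11 with $G=-\frac12\|\cdot\|^2$ gives weak convergence, and $\|f-g_j\|\to\|f-g\|$.

### 3.2 Real symmetric tensors of small order or rank

For a symmetric tensor $f\in\mathscr H^{\otimes d}$, the *best symmetric completely orthogonal rank-$r$ approximation* is the problem

$$\Big\|f-\sum_{k=1}^r\alpha_k\phi_k^{\otimes d}\Big\|=\min,\qquad\alpha_k\in\mathbb F,\quad\phi\in\mathscr S_r(\mathscr H). \tag{3.1}$$

By Theorem 3.1 it is always solvable if $\mathbb F=\mathbb C$.

From now on $\mathscr H$ is real and infinite-dimensional. Put $p(x)=\langle f,x^{\otimes d}\rangle$. Eliminating the coefficients by orthogonal projection turns (3.1) into

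$$F(\phi)=\sum_{k=1}^rp(\phi_k)^2=\max,\qquad\phi\in\mathscr S_r(\mathscr H). \tag{3.2}$$

**Lemma 3.3** *If $d\le2$ or $r\le2$, then (3.1) has a solution for every symmetric $f$.*

*Proof* The case $d=1$ is trivial. For $d=2$ one truncates the spectral decomposition.

Let $r\le2$, $f\ne0$ and $\mu=\max_{\|x\|\le1}|p(x)|$. By weak continuity and homogeneity this maximum is attained at a unit vector. Extending that vector gives an orthonormal system with $F\ge\mu^2$. It thus suffices to show that a maximizer $\phi$ of $F$ on $\mathscr R_r(\mathscr H)$ is orthonormal or satisfies $F(\phi)\le\mu^2$.

Let $\Gamma\in\mathscr H^r$ have the entries $p(\phi_k)\nabla p(\phi_k)/d$, so that $\nabla F(\phi)=2d\,\Gamma$. Since $\mathscr R_r(\mathscr H)$ is convex, $\phi$ maximizes $\langle\cdot,\Gamma\rangle$ on it. Together with Euler's identity this gives

$$F(\phi)=\langle\phi,\Gamma\rangle=\|\Gamma\|_1 .$$

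If $\Gamma$ has rank $r$, this forces $\phi$ to map the right singular vectors of $\Gamma$ to the left ones. Then $\phi$ is orthonormal.

Otherwise $\|\Gamma\|_1^2\le(r-1)\|\Gamma\|^2$. Banach's theorem [1] states that $|\langle f,x_1\otimes\dots\otimes x_d\rangle|\le\mu$ for all $x_i$ in the unit ball. Hence $\|\nabla p(\phi_k)\|\le d\mu$ and $\|\Gamma\|^2\le\mu^2F(\phi)$. We conclude that $F(\phi)\le(r-1)\mu^2\le\mu^2$. □

### 3.3 A criterion for nonexistence

The next lemma reduces the construction of counterexamples to finite dimension. In it we allow $r>\dim W$.

**Lemma 3.4** *Let $d\ge3$, and let $p_0$ and $q$ be homogeneous polynomials of degrees $d$ and $d-2$ on a finite-dimensional subspace $W\subset\mathscr H$. Assume that every maximizer $x$ of $F_0(x)=\sum_kp_0(x_k)^2$ on $\mathscr R_r(W)$ has the following properties:*

*(a) $p_0(x_k)q(x_k)>0$ for $k=1,\dots,r$;*

*(b) $x$ is not orthonormal.*

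*Then (3.1) has no solution for some symmetric $f\in\mathscr H^{\otimes d}$.*

*Proof* Let $K$ be a positive, injective Hilbert–Schmidt operator on $W^\perp$ of operator norm at most $1$. For $\varepsilon>0$ the polynomial

$$p(\xi+\eta)=p_0(\xi)-\varepsilon\,q(\xi)\langle K\eta,\eta\rangle,\qquad\xi\in W,\ \eta\in W^\perp,$$

belongs to a symmetric tensor $f\in\mathscr H^{\otimes d}$. Let $M$ be the maximum of $F_0$ on $\mathscr R_r(W)$. By Lemma 2.1 the supremum in (3.2) is at least $M$.

By compactness there are a neighbourhood $\mathscr O$ of the set of maximizers in $\mathscr R_r(W)$ and a $\gamma>0$ with the following properties. No $x\in\mathscr O$ is orthonormal, $p_0(x_k)q(x_k)\ge\gamma$ on $\mathscr O$ for all $k$, and $F_0\le M-\gamma$ outside $\mathscr O$.

Write $\phi\in\mathscr S_r(\mathscr H)$ as $x+y$ with $x\in\mathscr R_r(W)$ and $y_k\in W^\perp$. With $t_k=\varepsilon\langle Ky_k,y_k\rangle\in[0,\varepsilon]$ we have

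$$F(\phi)=F_0(x)-\sum_kt_k\big(2p_0(x_k)q(x_k)-t_kq(x_k)^2\big).$$

Take $\varepsilon$ small, independently of $\phi$. If $x\notin\mathscr O$, then $F(\phi)\le M-\gamma+O(\varepsilon)<M$. If $x\in\mathscr O$, then all brackets are positive. Moreover, some $t_k$ is positive because $y\ne0$. So again $F(\phi)<M$. □

### 3.4 Tensors of order three

Let $r\ge3$ and $W=\mathbb R^r$. We use the polynomials

$$\sigma(\xi)=\sum_i\xi_i,\qquad p_\kappa(\xi)=\sum_i\xi_i^3-\kappa\|\xi\|^2\sigma(\xi).$$

Their Laplacians satisfy

$$\Delta p_\kappa=2\big(3-\kappa(r+2)\big)\sigma. \tag{3.3}$$

We first consider the value of $\kappa$ for which $p_\kappa$ is harmonic.

**Lemma 3.5** *For $r\ge 3$ and $\kappa=3/(r+2)$, the maximizers of $F_0(x)=\sum_kp_\kappa(x_k)^2$ on $\mathscr R_r(\mathbb R^r)$ are exactly the signed permutation matrices.*

*Proof* Give cubic forms the inner product of their symmetric tensors. Then $\langle g,\langle a,\cdot\rangle^3\rangle=g(a)$ and $\langle g,\|\cdot\|^2\langle a,\cdot\rangle\rangle=\Delta g(a)/6$. The forms

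$$h_a(\xi)=\langle a,\xi\rangle^3-\kappa\|a\|^2\|\xi\|^2\langle a,\xi\rangle$$

are harmonic, and $\langle g,h_a\rangle=g(a)$ for every harmonic cubic form $g$. Since $p_\kappa=\sum_ih_{e_i}$, we get $\|p_\kappa\|^2=r(1-\kappa)$. At a signed permutation matrix, $F_0$ equals $M:=r(1-\kappa)^2$.

*Step 1: an upper bound.* Let $x\in\mathscr R_r(\mathbb R^r)$, and put $c_k=p_\kappa(x_k)$ and $g=\sum_kc_kh_{x_k}$. Then $F_0(x)=\|c\|^2=\langle p_\kappa,g\rangle$. With $G=x^Tx$, $t_k=G_{kk}$ and $\delta_k=1-t_k$ we have

$$\|g\|^2=\sum_{k,l}c_kc_l\big(G_{kl}^3-\kappa\,t_kt_lG_{kl}\big).$$

Since $I-G\succeq0$, we have $|(I-G)_{kl}|\le\sqrt{\delta_k\delta_l}$. Since $G^2\preceq G$, we have $\sum_{l\ne k}G_{kl}^2\le t_k\delta_k$. Therefore

$$\sum_{k\ne l}c_kc_lG_{kl}^3\le\sum_{k\ne l}\tfrac12(c_k^2\delta_k+c_l^2\delta_l)G_{kl}^2\le\sum_kc_k^2t_k\delta_k^2,$$

and

$$-\sum_{k,l}c_kc_lt_kt_lG_{kl}\le-\sum_kc_k^2t_k^2+\Big(\sum_k|c_k|t_k\sqrt{\delta_k}\Big)^2\le\sum_kc_k^2t_k^2(r\delta_k-1).$$

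For $t\in[0,1]$ and $\delta=1-t$, the relations $\kappa r=3-2\kappa$ and $\kappa\le3/5$ give

$$t^3+t\delta^2+\kappa t^2(r\delta-1)=1-\kappa-\delta^2\big((1-\kappa)(1+2t)-t\big)\le1-\kappa-\tfrac15\delta^2 .$$

Altogether,

$$F_0(x)^2\le\|p_\kappa\|^2\|g\|^2\le M\,F_0(x)-\frac{r(1-\kappa)}5\sum_kc_k^2\delta_k^2 .$$

Thus $M$ is the maximum. At a maximizer we have $c_k\delta_k=0$ for all $k$, and equality in the Cauchy–Schwarz inequality gives $g=(1-\kappa)p_\kappa$.

*Step 2: the case of equality.* Let $x$ be a maximizer and $\gamma_k=c_k/(1-\kappa)$. By Step 1 the $x_k$ with $\gamma_k\ne0$ are orthonormal, and

$$\sum_k\gamma_k\langle x_k,\xi\rangle^3=\sum_i\xi_i^3+3\|\xi\|^2\langle b,\xi\rangle \tag{3.4}$$

for some $b\in\mathbb R^r$. The Hessians of the left side at different points are diagonal in a common orthonormal basis, so they commute (compare the equations for orthogonally decomposable tensors in [11]). Evaluating at the points $e_i$ and discarding multiples of $I$, we see that the symmetric matrices

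$$A_i=e_ie_i^T+be_i^T+e_ib^T$$

commute. For $i\ne j$ the product

$$A_iA_j=(b_i+b_j+\|b\|^2)\,e_ie_j^T+b_i\,be_j^T+b_j\,e_ib^T$$

is therefore symmetric. Its $j$th row vanishes off the diagonal, so the same is true of its $j$th column.

For $k\notin\{i,j\}$ the $(k,j)$ entry gives $b_ib_k=0$. Since $r\ge3$, at most one entry of $b$ is nonzero. Choose $i\neq j$ with $b_i=b_j=0$. The $(i,j)$ entry then gives $\|b\|^2=0$.

Now (3.4) yields $\sum_k\gamma_k\langle x_k,\xi\rangle x_kx_k^T=\operatorname{diag}(\xi)$ for all $\xi$. Taking $\xi=(1,\dots,1)$ shows that no $\gamma_k$ vanishes, so $x$ is orthogonal. Taking $\xi=x_k$ shows that $\operatorname{diag}(x_k)$ has rank one. Hence $x$ is a signed permutation matrix. □

**Theorem 3.6 (Real symmetric approximation of order three)** *Let $\mathscr H$ be real and infinite-dimensional, and let $d=3$. Problem (3.1) has a solution for every symmetric $f$ if and only if $r\le2$.*

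*Proof* By Lemma 3.3 only $r\ge3$ remains. We apply Lemma 3.4 with $q=\sigma$ and $p_0=p_\kappa$, where $\kappa$ is slightly larger than $3/(r+2)$.

As $\kappa\downarrow3/(r+2)$, the maximizers of $F_0$ approach the set of signed permutation matrices, by compactness and Lemma 3.5. Since $p_\kappa(\pm e_i)\sigma(\pm e_i)=1-\kappa$, property (a) holds for $\kappa$ close enough to $3/(r+2)$.

Suppose that a maximizer $x$ is orthogonal. Let $A$ be the symmetric trilinear form of $p_\kappa$. By (3.3), for all $\xi$,

$$\sum_k\langle\nabla p_\kappa(x_k),\xi\rangle=3\sum_kA(x_k,x_k,\xi)=\tfrac12\Delta p_\kappa(\xi)=-\beta\sigma(\xi),$$

where $\beta=\kappa(r+2)-3>0$. Put $v_k=1/p_\kappa(x_k)$. The matrix $x(I-tvv^T)$ lies in $\mathscr R_r(\mathbb R^r)$ for small $t>0$, and

$$\frac{d}{dt}F_0\big(x(I-tvv^T)\big)\Big|_{t=0}=-2\sum_k\langle\nabla p_\kappa(x_k),xv\rangle=2\beta\sum_l\frac{\sigma(x_l)}{p_\kappa(x_l)}>0$$

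by (a). This contradicts maximality, so (b) holds as well. □

### 3.5 Tensors of higher order

**Theorem 3.7 (Real symmetric approximation of higher order)** *Let $\mathscr H$ be real and infinite-dimensional, and let $d\ge4$. There is an $r_0(d)$ such that for every $r\ge r_0(d)$, problem (3.1) has no solution for some symmetric $f$.*

*Proof* We apply Lemma 3.4 with

$$W=\Big\{\xi\in\mathbb R^r\;\Big|\;\sum_i\xi_i=0\Big\},\qquad p_0(\xi)=\sum_i\xi_i^d,\qquad q(\xi)=\sum_i\xi_i^{d-2}.$$

Property (b) is automatic because $\dim W<r$. It remains to prove (a). Throughout, $r$ is large, and constants depend only on $d$.

For $\|\xi\|\le1$ put $m=\max_i|\xi_i|$ and $\delta=1-m$. For $s\ge2$, the coordinates other than a largest one contribute at most $(1-m^2)^{s/2}$ to $\sum_i|\xi_i|^s$. If $m^2>1/2$, the largest coordinate therefore determines the signs of $p_0(\xi)$ and $q(\xi)$, and $p_0(\xi)q(\xi)>0$. So it is enough to show that every column of a maximizer has $\delta<1/4$.

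We have $|p_0(\xi)|\le m$ and $|p_0(\xi)|\le(1-\delta)^d+4\delta^2$. Hence

$$1-p_0(\xi)^2\ge\max\{\delta,\ 2d\delta-C\delta^2\}. \tag{3.5}$$

Let $P$ be the orthogonal projection of $\mathbb R^r$ onto $W$. Then $P\in\mathscr R_r(W)$ and $p_0(Pe_k)\ge1-d/r-1/r^2$. Every maximizer $x$ therefore satisfies

$$\sum_k\big(1-p_0(x_k)^2\big)\le2d+2/r. \tag{3.6}$$

Let $m_k$ and $\delta_k$ belong to the column $x_k$. Put $L=\{k\mid\delta_k\le r^{-1/2}\}$ and $j=r-|L|$. By (3.5) and (3.6), $j=O(r^{1/2})$. In particular $L\ne\emptyset$.

For $k\in L$ choose a row $i(k)$ and a sign $s_k$ such that the $i(k)$th entry of $x_k$ equals $s_km_k$. The rows of $x$ have norm at most $1$, and $m_k^2>1/2$. So the indices $i(k)$ are distinct. Let

$$B=\sum_{k\in L}s_ke_{i(k)}e_k^T,\qquad s=\sum_{k\in L}s_ke_k .$$

Then $B^TPB=I_L-ss^T/r$, where $I_L$ is the coordinate projection for $L$. On $\mathbb R^L$, the matrix $PB$ thus has $|L|-1$ singular values equal to $1$ and one equal to $\sqrt{j/r}$. Consequently

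$$\sum_{k\in L}m_k=\langle x,B\rangle=\langle x,PB\rangle\le\|PB\|_1=|L|-1+\sqrt{j/r}.$$

This means $\sum_{k\in L}\delta_k\ge1-\sqrt{j/r}$. Combining this with (3.5) and (3.6), we find

$$\sum_{k\notin L}\delta_k\le2d+\frac2r-\big(2d-Cr^{-1/2}\big)\big(1-\sqrt{j/r}\big)=O(r^{-1/4}).$$

So all $\delta_k$ are smaller than $1/4$ when $r$ is large. □

By Theorem 3.1(iii), the counterexamples in Theorems 3.6 and 3.7 necessarily have infinite rank. By Theorem 3.1(i), the same tensors do have best approximations in the complexified space. We do not know whether $r_0(d)=3$ is possible for $d\ge4$.
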